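# Identifiability of Noise Covariances for LTI Systems with Exogenous Unknown Inputs That Cannot Be Decoupled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation methods identify the noise covariances $Q$ and $R$ of a system with arbitrary unknown inputs by first cancelling those inputs. Cancellation needs the exact input matrices $B$ and $D$, and an arbitrarily small error in them can cause an unbounded bias. This paper asks whether $B$ and $D$ have to be known. We consider left-invertible linear time-invariant (LTI) systems whose other matrices are known. The noises have bounded fourth moments and covariances in a known compact set, and the inputs are independent of the noises but otherwise arbitrary. We obtain (i) a necessary and sufficient condition on a compact uncertainty set for $(B,D)$: if it holds, $N$ samples give an error of order $N^{-1/2}$ uniformly over all inputs, and if it fails, no estimator is uniformly consistent under Gaussian noise; (ii) rank conditions under which this rate is attained without being given $B$ or $D$ at all; (iii) for small uncertainty and under a constant-rank condition, a semidefinite program that attains the rate. An example shows that independence between inputs and noises cannot be dropped.

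## I. Introduction

Faults, attacks and target maneuvers are often modeled as unknown inputs, that is, as signals with no assumed model or bound. State estimation under such inputs is well understood, from the existence conditions of Hautus [1] to minimum-variance filters [2]. These filters need the process and measurement noise covariances $Q$ and $R$.

Kong et al. [3] asked when $Q$ and $R$ can be identified in this setting, and analyzed the single-step measurement difference approach. Autocovariance least-squares was studied in [4]. Kost et al. [5] developed a multi-step method that covers unobservable and time-varying systems. All three works multiply the data by a matrix that annihilates the input, and this matrix is computed from the input matrices $B$ and $D$.

However, the way in which a fault enters a plant is often the least certain part of a model. If $B$ is wrong by $\varepsilon$, an input of power $P$ typically biases the estimates by an amount of order $\varepsilon^2P$, and $P$ is unrestricted. Robust parity relations [6], [7] reduce such leakage, but in general no nonzero matrix annihilates the input for every $(B,D)$ in an uncertainty set. This leads to our question: *can $Q$ and $R$ be identified when the unknown input cannot be decoupled?*

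For left-invertible systems and inputs independent of the noises, Theorem 1 answers this question for every compact uncertainty set. One consequence is that whenever exact decoupling identifies the covariances, a small unknown error in $(B,D)$ need not cause any asymptotic bias, however large the input is. Theorem 2 gives rank conditions under which no nominal value is needed. In particular, whenever the method of [3] identifies $Q$ from known $R$, $B$ and $D$, one can identify $Q$ without $B$ and $D$. Under further rank or closeness conditions, Theorems 3 and 4 treat computation and compare the error with that of exact decoupling.

The closest ideas come from factor analysis and the Frisch scheme [8], [9], where a covariance is split into a singular part and a structured noise part. Ambiguities between two dynamic errors-in-variables models are studied in [10]. Our semidefinite program is a weighted form of minimum trace factor analysis. Its proof adapts the dual certificate argument of [11], and trace relaxations for moving averages appear in [12]. These works mainly start from an exact covariance or spectrum, while finite-sample results such as [13] recover the signal subspace when the signal is strong enough. Here the input may be absent, weak, nonstationary or unbounded, so the signal subspace need not be learnable. Estimating a power without knowing the interfering directions also recalls Capon's method [14]. To the best of our knowledge, the exact criterion and the input-uniform rates below are new.

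Section II states the problem, Section III gives the results and proofs, Section IV presents examples, and Section V concludes.

**Notation:** $\|\cdot\|$ is the spectral norm for matrices and the Euclidean norm for vectors and for pairs of matrices. $\|\cdot\|_F$ is the Frobenius norm, and $^*$ is the conjugate transpose. Ranks and ranges of rational matrices are taken over the field of rational functions. The letter $c$ denotes positive constants that depend neither on $N$ nor on the input or initial state.

## II. Preliminaries and Problem Statement

Consider the plant
$$x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k, \tag{1}$$
with $x_k\in\mathbf R^n$, $d_k\in\mathbf R^q$, $w_k\in\mathbf R^g$, $y_k\in\mathbf R^p$ and $p>q\ge1$. The matrices $A,C,G$ are known, and $y_0,\dots,y_{N-1}$ are observed. Write $\beta=(B,D)$ and $\theta=(Q,R)$. We assume the following throughout.

- The vectors $\xi_k=(w_k,v_k)$ are independent, with mean zero, covariance $\mathrm{diag}(Q,R)$ and $\mathbb E\|\xi_k\|^4\le\mu$.
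- The pair $(x_0,d)$ is independent of the noises. For upper bounds we condition on it and treat it as deterministic.
- $\theta$ lies in a known compact set $\Theta$ of positive definite pairs. This set has nonempty interior in an affine space $\theta_0+\mathcal S$, where $\mathcal S\ne\{0\}$ is a linear space of symmetric pairs $\Delta=(\Delta_Q,\Delta_R)$.

The choice of $\mathcal S$ covers joint identification, the cases where $Q$ or $R$ is known, and structures such as diagonal covariances. Neither stability nor detectability is assumed. A known control input with known input matrices is allowed, even in feedback, because its response can be subtracted from $y$.

Define
$$T_\beta(z)=C(zI-A)^{-1}B+D,\qquad T_w(z)=C(zI-A)^{-1}G,$$
$$\Phi_\Delta(z)=T_w(z)\Delta_QT_w(1/z)^{\mathrm T}+\Delta_R .$$
We call $\beta$ *left invertible* if $T_\beta$ has rank $q$. In that case $K_\beta(z)$ denotes a real rational $(p-q)\times p$ matrix of full row rank with $K_\beta T_\beta=0$.

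For a window length $L$, let $Y_k$ and $\mathbf d_k$ stack the outputs and inputs at times $k,\dots,k+L-1$. Let $\mathcal O$ be the $L$-step observability matrix, and let $\mathcal T(B,D)$ be the block lower triangular Toeplitz matrix with first block column $D,CB,\dots,CA^{L-2}B$. With $J$ the orthogonal projector onto $\ker\mathcal O^{\mathrm T}$, the measurement difference is
$$\bar z_k=JY_k=H_\beta\mathbf d_k+e_k,\qquad H_\beta=J\mathcal T(B,D). \tag{2}$$
Here $e_k$ is a linear function of $\xi_k,\dots,\xi_{k+L-1}$, with covariance
$$\Sigma(\theta)=J\left[\mathcal T(G,0)(I_L\otimes Q)\mathcal T(G,0)^{\mathrm T}+I_L\otimes R\right]J .$$
The map $\Sigma$ is linear, and we apply it to all symmetric pairs.

The decoupling vectors form the parity space [6]
$$\mathcal K_L(\beta)=\ker\,[\mathcal O\ \ \mathcal T(B,D)]^{\mathrm T}.$$
Its orthogonal projector is $\Pi_\beta$, so $J-\Pi_\beta$ projects onto the range of $H_\beta$. We identify a vector $u$ having blocks $u_0,\dots,u_{L-1}\in\mathbf R^p$ with the polynomial row $u(z)=\sum_ju_j^{\mathrm T}z^j$. The following facts are standard.

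**Lemma 1.** (i) $u\in\mathcal K_L(\beta)$ if and only if $u(z)C(zI-A)^{-1}$ is polynomial and $u(z)T_\beta(z)=0$.

(ii) For $u,u'\in\ker\mathcal O^{\mathrm T}$,
$$\langle u,u'\rangle_\Delta:=u^{\mathrm T}\Sigma(\Delta)u'=\frac1{2\pi}\int_0^{2\pi}(u\,\Phi_\Delta\,u'^*)(e^{i\omega})\,d\omega .$$

(iii) $\dim\mathcal K_L(\beta)\ge(p-q)L-n$. If $\beta$ is left invertible, then $\dim\mathcal K_L(\beta)\le(p-q)L$.

*Proof.* For $t\ge0$, the coefficient of $z^{-1-t}$ in $u(z)C(zI-A)^{-1}$ is $u^{\mathrm T}\mathcal OA^t$. When these coefficients vanish, $uT_\beta$ and $uT_w$ are polynomials whose coefficients are the blocks of $u^{\mathrm T}\mathcal T(B,D)$ and $u^{\mathrm T}\mathcal T(G,0)$. This gives (i), and Parseval's identity gives (ii). The lower bound in (iii) follows by counting equations. For the upper bound, choose $q$ rows of $T_\beta$ that form a nonsingular matrix. By (i), $u(z)$ is determined by its other $p-q$ entries. ∎

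The question of this paper can now be stated.

**Problem 1.** Suppose that $\beta$ is known only to lie in a set $\mathcal U$. (i) For which $\mathcal U$ can $\theta$ be estimated consistently, uniformly over $\beta$, $\theta$, $x_0$ and $d$, and at what rate? (ii) When can $\theta$ be estimated with no prior value of $\beta$?

## III. Identifiability of $Q/R$ Without Exact Decoupling

### A. Conditions under which two models are confounded

We call left-invertible $\beta_1,\beta_2$, possibly equal, *confounded* if some nonzero $\Delta\in\mathcal S$ satisfies
$$K_{\beta_1}\Phi_\Delta K_{\beta_2}^*=0,\qquad K_{\beta_1}\Phi_\Delta K_{\beta_1}^*\succeq0,\qquad K_{\beta_2}\Phi_\Delta K_{\beta_2}^*\preceq0 \tag{3}$$
almost everywhere on the unit circle. This does not depend on the choice of the $K_{\beta_i}$. Informally, each model attributes to its unknown input the excess noise of the other model.

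On a finite window, the violation of (3) is measured by
$$\psi_L(\beta_1,\beta_2,\Delta)=\max_{u,u'}\ \max\left\{|\langle u,u'\rangle_\Delta|,\ -\langle u,u\rangle_\Delta,\ \langle u',u'\rangle_\Delta\right\},$$
where $u\in\mathcal K_L(\beta_1)$ and $u'\in\mathcal K_L(\beta_2)$ have norm at most one. By Lemma 1, padding with zeros shows that $\psi_L$ is nondecreasing in $L$.

**Proposition 1.** (i) For left-invertible $\beta_1,\beta_2$, condition (3) holds if and only if $\psi_L(\beta_1,\beta_2,\Delta)=0$ for all $L$.

(ii) Let $\mathcal U$ be a compact set of left-invertible $\beta$ that contains no confounded pair. Then there are $L$ and $\gamma,\varepsilon>0$ such that
$$\psi_L(\beta_1,\beta_2,\Delta)\ge\gamma\|\Delta\| \tag{4}$$
for all $\Delta\in\mathcal S$ and all $\beta_1,\beta_2$ in the $\varepsilon$-neighborhood $\mathcal U^\varepsilon$ of $\mathcal U$.

Part (ii) needs more than continuity, since $\Pi_\beta$ can jump when an invariant zero appears or the rank of $D$ changes. The proof uses the fact that these jumps have dimension at most $n$, whatever the window length.

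*Proof.* (i) Every $u\in\mathcal K_L(\beta)$ equals $aK_\beta$ for a rational row $a$. Hence (3) implies $\psi_L=0$ by Lemma 1(ii).

Conversely, multiply each $K_{\beta_i}$ by a scalar polynomial so that it and $K_{\beta_i}C(zI-A)^{-1}$ are polynomial. Then $aK_{\beta_i}$ is a parity vector for every real polynomial row $a$. If all $\psi_L$ vanish, all Fourier coefficients of the first matrix in (3) vanish. Moreover, all block Toeplitz matrices of the second are positive semidefinite, and those of the third are negative semidefinite. This gives (3).

(ii) Suppose the claim fails. Then there are $\beta_1^j,\beta_2^j\in\mathcal U^{1/j}$ and unit $\Delta^j\in\mathcal S$ with $\psi_j(\beta_1^j,\beta_2^j,\Delta^j)<1/j$. Along a subsequence they converge to $\beta_1,\beta_2\in\mathcal U$ and a unit $\Delta$.

Take any $l$, any nonzero $u\in\mathcal K_l(\beta_1)$ and $u'\in\mathcal K_l(\beta_2)$, and set $L=(2n+1)l$. Along a further subsequence, the projectors onto $\mathcal K_L(\beta_i^j)$ converge to projectors onto subspaces $U_i\subseteq\mathcal K_L(\beta_i)$. By Lemma 1(iii), $U_i$ has codimension at most $n$ in $\mathcal K_L(\beta_i)$. Since $\psi_L\le\psi_j$ for $j\ge L$, the form $\langle\cdot,\cdot\rangle_\Delta$ vanishes on $U_1\times U_2$, is nonnegative on $U_1$ and is nonpositive on $U_2$.

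Let $V_1$ and $V_2$ be spanned by the shifts $z^{sl}u$ and $z^{sl}u'$, respectively, for $s=0,\dots,2n$. Then $V_i\subseteq\mathcal K_L(\beta_i)$ has dimension $2n+1$, so $\dim(V_i\cap U_i)\ge n+1$. Shifts with different $s$ are orthogonal for the form, because they involve disjoint sets of noise samples.

If $\langle u,u'\rangle_\Delta\ne0$, the pairing of $V_1$ with $V_2$ is nondegenerate. Two subspaces of dimension $n+1$ then cannot be orthogonal, which is a contradiction. If $\langle u,u\rangle_\Delta<0$, the form is negative definite on $V_1\cap U_1\neq\{0\}$, which is also a contradiction. The case $\langle u',u'\rangle_\Delta>0$ is symmetric. Thus $\psi_l(\beta_1,\beta_2,\Delta)=0$ for all large $l$, and hence for all $l$. By (i), $\beta_1$ and $\beta_2$ are confounded, contrary to the hypothesis. ∎

### B. Moment relations that hold for every input

We work with the sample moment of the measurement difference *before* decoupling:
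$$\hat S=\frac1\nu\sum_{k=0}^{\nu-1}\bar z_k\bar z_k^{\mathrm T},\qquad W=(I+\hat S)^{-1/2},\qquad \nu=N-L+1,$$
where $N\ge2L$. The cross terms between input and noise in $\hat S$ can be arbitrarily large. The next lemma gives three bounds that they do not spoil. It is stated in slightly more generality than (2) requires.

**Lemma 2.** Let $\bar z_k=s_k+e_k\in\mathbf R^{pL}$, where the $s_k$ are deterministic and are annihilated by an orthogonal projector $\Pi$. Let $e_k=\sum_{j\in\mathbb Z}F_j\xi_{k-j}$, with $h=\sum_j\|F_j\|<\infty$ and $\xi_j=0$ for $j<0$. Put $\bar\Sigma=\nu^{-1}\sum_k\mathbb Ee_ke_k^{\mathrm T}$ and $X=\hat S-\bar\Sigma$. Then
$$X\succeq-\delta I,\qquad\|\Pi X\Pi\|\le\delta,\qquad\|\Pi XW\|\le\delta, \tag{5}$$
for a random $\delta\ge0$ with $\mathbb E\delta\le c_L(1+\sqrt\mu)/\sqrt N$. The constant $c_L>0$ depends only on $pL$ and $h$.

*Proof.* Let $\mathbf Z=\mathbf S+\mathbf E$ be the matrices with columns $\bar z_k/\sqrt\nu$, $s_k/\sqrt\nu$ and $e_k/\sqrt\nu$. Let $P$ be the orthogonal projector onto the row space of $\mathbf S$. It is deterministic and has rank at most $pL$. Since $\mathbf S(I-P)=0$,
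$$X=\mathbf ZP\mathbf Z^{\mathrm T}+\Upsilon,\qquad\Upsilon=\mathbf E\mathbf E^{\mathrm T}-\bar\Sigma-\mathbf EP\mathbf E^{\mathrm T}. \tag{6}$$
Set $\delta=\|\mathbf E\mathbf E^{\mathrm T}-\bar\Sigma\|+\|\mathbf EP\|^2+\|\mathbf EP\|$. Then (5) follows from (6), $\Pi\mathbf Z=\Pi\mathbf E$ and $\|\mathbf Z^{\mathrm T}W\|\le1$.

For a deterministic unit vector $a$, Minkowski's inequality gives $\mathbb E\|\mathbf Ea\|^2\le h^2\sqrt\mu/\nu$. Therefore $\mathbb E\|\mathbf EP\|_F^2\le pLh^2\sqrt\mu/\nu$. For fixed $i,j$, the centered matrices $\xi_{k-i}\xi_{k-j}^{\mathrm T}-\mathbb E\xi_{k-i}\xi_{k-j}^{\mathrm T}$ are uncorrelated over $k$, with mean square Frobenius norm at most $\mu$. Hence $\mathbb E\|\mathbf E\mathbf E^{\mathrm T}-\bar\Sigma\|\le h^2\sqrt{\mu/\nu}$. As $\nu\ge N/2$, the claim follows. ∎

This suggests measuring the misfit of a candidate $(\beta',\theta')$ by
$$f_L(\beta',\theta')=\max\left\{\lambda_{\max}\big(\Sigma(\theta')-\hat S\big),\ \big\|\Pi_{\beta'}\big(\hat S-\Sigma(\theta')\big)W\big\|\right\}.$$
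By Lemma 2, the true parameters have misfit at most $\delta$.

**Lemma 3.** If $\theta_1,\theta_2\in\Theta$ and $f_L(\beta_i,\theta_i)\le a\le1$ for $i=1,2$, then $\psi_L(\beta_1,\beta_2,\theta_1-\theta_2)\le ca$. The constant depends only on $\sigma=\max_{\theta'\in\Theta}\|\Sigma(\theta')\|$.

*Proof.* Write $\Sigma_i=\Sigma(\theta_i)$. For $u\in\mathcal K_L(\beta_i)$ and any $u'$, both of norm at most one,
$$|u^{\mathrm T}(\hat S-\Sigma_i)u'|\le a\,(1+u'^{\mathrm T}\hat Su')^{1/2}.$$
Taking $u'=u$ shows that $t=(1+u^{\mathrm T}\hat Su)^{1/2}$ satisfies $t^2\le1+\sigma+t$. Thus $t\le c_0:=1+\sqrt{1+\sigma}$. The right-hand side above is therefore at most $c_0a$ whenever $u'$ lies in either parity space.

Now let $u\in\mathcal K_L(\beta_1)$ and $u'\in\mathcal K_L(\beta_2)$, and write $\Sigma_1-\Sigma_2=(\Sigma_1-\hat S)+(\hat S-\Sigma_2)$. This gives $|u^{\mathrm T}(\Sigma_1-\Sigma_2)u'|\le2c_0a$. Since $\hat S-\Sigma_i\succeq-aI$, it also gives
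$$u^{\mathrm T}(\Sigma_1-\Sigma_2)u\ge-(c_0+1)a,\qquad u'^{\mathrm T}(\Sigma_1-\Sigma_2)u'\le(c_0+1)a .\qquad∎$$

### C. Identifiability analysis when $B$ and $D$ are uncertain

Given a set $\mathcal V$ of candidates for $\beta$, choose $(\hat\beta,\hat\theta)\in\mathcal V\times\Theta$ such that
$$f_L(\hat\beta,\hat\theta)\le\inf_{\mathcal V\times\Theta}f_L+1/N. \tag{7}$$
The misfit is continuous in $(\Pi_{\beta'},\theta')$, so a measurable choice can be made from a fixed countable set. The following is our main result.

**Theorem 1.** Let $\mathcal U$ be a nonempty compact set of left-invertible $\beta$.

(i) Suppose that $\mathcal U$ contains no confounded pair, and take $L,\varepsilon$ from Proposition 1. For every $\mathcal V\subseteq\mathcal U^\varepsilon$, the estimator (7) satisfies
$$\sup_{\beta\in\mathcal V,\ \theta\in\Theta,\ x_0,\ d}\mathbb E\|\hat\theta-\theta\|\le c/\sqrt N\qquad(N\ge2L).$$
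For Gaussian noises, no estimator has a faster rate.

(ii) Suppose that $\mathcal U$ contains a confounded pair and the noises are Gaussian. Then there is $c>0$ such that, for every $N$ and every estimator,
$$\sup_{\beta\in\mathcal U,\ \theta\in\Theta,\ x_0,\ d}\mathbb E\|\hat\theta-\theta\|\ge c .$$

*Proof.* (i) Both $(\beta,\theta)$ and $(\hat\beta,\hat\theta)$ have misfit at most $a=\delta+1/N$. If $a\le1$, Lemma 3 and (4) give
$$\|\hat\theta-\theta\|\le ca. \tag{8}$$
If $a>1$, (8) holds because $\Theta$ is bounded. Taking expectations proves the upper bound.

For lower bounds we use Le Cam's two-point inequality [15]. If data laws with parameters $\theta_1,\theta_2$ have total variation distance $\mathrm{TV}$, the larger of the two risks is at least $\frac12\|\theta_1-\theta_2\|(1-\mathrm{TV})$. Fix $\beta$, and take $x_0=0$, $d=0$, $\theta_1$ interior to $\Theta$ and $\theta_2=\theta_1+t\Delta/\sqrt N$ with $0\ne\Delta\in\mathcal S$. The Kullback–Leibler divergence between the two Gaussian noise sequences is $O(t^2)$. A small fixed $t$ therefore gives a risk of at least $c/\sqrt N$.

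(ii) Let $(\beta_1,\beta_2,\Delta)$ satisfy (3). After multiplying $\Delta$ by a small positive number, we have $\Delta=\theta_1-\theta_2$ with $\theta_i\in\Theta$. Take $L=N$, so that $Y_0$ is the entire record. Under $\beta_i$, its noise-free part can be any vector orthogonal to $\mathcal K_N(\beta_i)$. We choose this vector at random, independently of the noises. The resulting risk is an average of risks for deterministic $(x_0,d)$.

Decompose $\mathbf R^{pN}=U_0\oplus U_1\oplus U_2\oplus U_3$, where
$$U_0=\mathcal K_N(\beta_1)\cap\mathcal K_N(\beta_2),\qquad\mathcal K_N(\beta_i)=U_0\oplus U_i\quad(i=1,2).$$
Use as coordinates of $Y_0$ its inner products with a basis adapted to this decomposition. By Proposition 1(i), on the first three blocks the noise covariance under $\theta_1$ minus that under $\theta_2$ equals $\mathrm{diag}(0,X_1,-X_2)$, with $X_1,X_2\succeq0$.

Let $\zeta_1,\zeta_2,\zeta_3$ be independent centered Gaussian vectors with covariances $X_1,X_2,\tau I$. Choose the noise-free part to be
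$$(0,0,\zeta_2,\zeta_3)\ \text{ under }(\beta_1,\theta_1),\qquad(0,\zeta_1,0,\zeta_3)\ \text{ under }(\beta_2,\theta_2).$$
Both choices are admissible, and the first three blocks of $Y_0$ now have the same law under the two models.

Conditionally on everything except $\zeta_3$, the fourth block has law $\mathcal N(e,\tau I)$, where $e$ is its noise part. This is within $\|e\|/\sqrt\tau$ of $\mathcal N(0,\tau I)$ in total variation. Hence $\mathrm{TV}\to0$ as $\tau\to\infty$, and the worst-case risk is at least $\|\Delta\|/2$ for every $N$. ∎

For $\beta_1=\beta_2=\beta_0$, condition (3) says that $\Pi_{\beta_0}\Sigma(\Delta)\Pi_{\beta_0}=0$ for all $L$. This is exactly the failure, for every window, of uniqueness in the decoupled least-squares problem
$$\theta_{\rm LS}(\beta_0)=\arg\min_{\theta'\in\theta_0+\mathcal S}\big\|\Pi_{\beta_0}\big(\hat S-\Sigma(\theta')\big)\Pi_{\beta_0}\big\|_F , \tag{9}$$
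which is the type of estimator used in [3], [5]. Taking $\mathcal U=\{\beta_0\}$ gives the following.

**Corollary 1.** Let $\beta_0$ be left invertible, and let (9) have a unique solution for some $L$. Then there is a ball around $\beta_0$ on which $\theta$ can be estimated with mean error at most $c/\sqrt N$, uniformly over $\beta$, $\theta$, $x_0$ and $d$.

### D. Identifiability analysis when $B$ and $D$ are unknown

We next turn to part (ii) of Problem 1. Let $V$ range over all real $p\times2q$ matrices of rank $2q$, and define a set $\Omega$ as follows.

- **(a)** If $R$ is known, $\beta\in\Omega$ means that $[T_\beta\ \ T_w]$ has full column rank.
- **(b)** If $Q$ is known and $p\ge3q$, $\beta\in\Omega$ means that $[T_\beta\ \ V]$ has full column rank for every $V$.
- **(c)** If neither is known, $A$ is nonsingular and $p\ge g+3q$, $\beta\in\Omega$ means that $[T_\beta\ \ T_w\ \ V]$ has full column rank for every $V$.

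**Theorem 2.** In each of cases (a)–(c), $\Omega$ contains no confounded pair. There is an estimator, built only from the outputs and from $A,C,G,q,\Theta$, such that
$$\hat\theta-\theta=O_P(N^{-1/2})\quad\text{for every }\beta\in\Omega .$$
The bound is uniform over $\theta$, $x_0$, $d$ and compact subsets of $\Omega$.

*Proof.* Suppose that (3) holds with $\beta_1,\beta_2\in\Omega$. Its first equation and Sylvester's rank inequality give $\operatorname{rank}\Phi_\Delta\le2q$. In case (b), $\Phi_\Delta=\Delta_R$. In case (c), $\Phi_\Delta(z)\to\Delta_R$ as $z\to\infty$, because $T_w(\infty)=0$ and $T_w(0)$ is finite. In both cases $\operatorname{rank}\Delta_R\le2q$, so the range of $\Delta_R$ lies in that of some $V$. In all three cases, therefore,
$$\operatorname{range}\Phi_\Delta\cap\operatorname{range}T_{\beta_i}=\{0\},\qquad i=1,2. \tag{10}$$

The columns of $\Phi_\Delta(z)K_{\beta_2}(1/z)^{\mathrm T}$ are annihilated by $K_{\beta_1}$. They thus lie in the range of $T_{\beta_1}$, and vanish by (10). Transposing and replacing $z$ by $1/z$ gives $K_{\beta_2}\Phi_\Delta=0$. Applying (10) again gives $\Phi_\Delta=0$. Hence $\Delta_R=0$. In cases (a) and (c), $T_w$ has full column rank, so $\Delta_Q=0$ as well. This proves the first claim.

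The set $\Omega$ is open, since $V$ can be restricted to the compact set of matrices with orthonormal columns. Define
$$\chi(\beta')=1+\|\beta'\|+\frac1{\operatorname{dist}(\beta',\Omega^c)},\qquad f=\max_{L\le N/2}\frac{f_L}{2^Lc_L},$$
with $c_L$ from Lemma 2. Let $(\hat\beta,\hat\theta)$ minimize $\chi(\beta')\big(f(\beta',\theta')+N^{-1/2}\big)$ over $\Omega\times\Theta$ to within a factor of two.

By Lemma 2 and Markov's inequality, $f(\beta,\theta)\le t/\sqrt N$ with probability at least $1-(1+\sqrt\mu)/t$. Take $r\ge2(t+1)\chi(\beta)$. On that event, both $(\beta,\theta)$ and $(\hat\beta,\hat\theta)$ satisfy $\chi\le r$ and $f\le r/\sqrt N$. The set $\{\chi\le r\}$ is a compact subset of $\Omega$, so Proposition 1 supplies a window $L$ for which (4) holds on it. For large $N$, Lemma 3 with $a=2^Lc_Lr/\sqrt N$ gives $\|\hat\theta-\theta\|\le c/\sqrt N$, where $c$ depends on $r$. ∎

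**Remark 1.** Case (a) contains every left-invertible system for which [3, Proposition 3] identifies $Q$. There $C$ has a left inverse $M$, and a matrix $K$ satisfies $KD=0$, $KC(B-AMD)=0$ and $\operatorname{rank}KCG=g$. Then
$$K(zI-CAM)\,[T_\beta\ \ T_w]=[0\ \ KCG],$$
so $\beta\in\Omega$. For one unknown input, the condition in case (b) is simply $\operatorname{rank}[D\ \ CB\ \cdots\ CA^{n-1}B]\ge3$.

**Remark 2.** If $p\ge g+3q$ and $n$ is large enough, almost every plant satisfies case (c). The plants for which the rank drops for some complex $V$ form an algebraic set, because the Grassmannian is projective. It suffices to find one plant outside this set. Let the entries of $[T_\beta\ \ T_w]$ be $z^{-m_{ij}}$, where the $m_{ij}$ are distinct powers of two. Its maximal minors involve disjoint sets of powers of $z$, so they are linearly independent over $\mathbb C$. By Laplace expansion, a rank drop would force the range of $V$ to meet every coordinate subspace of dimension $g+q$ nontrivially. This is impossible when $p-2q\ge g+q$.

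### E. Computation and comparison with exact decoupling

Problem (7) is nonconvex, and the constants in Theorems 1 and 2 are not explicit. Near a nominal model, both drawbacks can be removed. Fix $L$ and $\beta_0$, and put $\Pi_0=\Pi_{\beta_0}$ and $m=\operatorname{rank}\Pi_0$. With $\Delta$ ranging over the unit sphere of $\mathcal S$, let
$$\alpha=\min_\Delta\|\Pi_0\Sigma(\Delta)\Pi_0\|_F,\qquad\bar\alpha=\max_\Delta\|\Sigma(\Delta)\|_F .$$
Thus $\alpha>0$ means that (9) has a unique solution. Consider the semidefinite program
$$\max_{\theta'\in\theta_0+\mathcal S,\ t\ge0}\ \operatorname{tr}\big(\Pi_0\Sigma(\theta')\big)-2mt\quad\text{subject to}\quad\Sigma(\theta')\preceq\hat S+tI. \tag{11}$$
The nominal decoupling matrix appears only as a weight in the objective.

**Theorem 3.** Let $\alpha>0$, and let the projector $\Pi$ onto the true parity space satisfy $\|\Pi-\Pi_0\|_F\le\alpha/(4\bar\alpha)$.

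(i) Program (11) has a solution, and every solution satisfies $\|\hat\theta-\theta\|\le16m\delta/\alpha$, with $\delta$ as in Lemma 2.

(ii) Suppose that $A,C,G$ are also inexact, and that the true $A$ is Schur stable. Replace $J$ by $I$ in $\hat S$ and $\Sigma$, and compute $\Pi_0,\Sigma,\alpha,\bar\alpha$ from the nominal plant. Then (i) holds with $\delta+\eta$ in place of $\delta$, where $\eta=\|\Sigma_{\rm true}(\theta)-\Sigma(\theta)\|$ does not depend on the input.

The condition on $\Pi$ holds for all small model errors that preserve the dimension of the parity space. This is the case, for instance, when $D=0$ and the nominal $B$ and $C$ have full column rank.

*Proof.* (i) Since $\|\Pi-\Pi_0\|<1$, the projector $\Pi$ has rank $m$. The map $\Delta\mapsto\Pi\Sigma(\Delta)\Pi$ on $\mathcal S$ has smallest singular value at least $\alpha-2\bar\alpha\|\Pi-\Pi_0\|\ge\alpha/2$. The functional $\Delta\mapsto\operatorname{tr}((\Pi_0-\Pi)\Sigma(\Delta))$ has norm at most $\alpha/4$. It therefore equals $\operatorname{tr}(\Lambda_1\Sigma(\Delta))$ for a symmetric $\Lambda_1=\Pi\Lambda_1\Pi$ with $\|\Lambda_1\|_F\le1/2$. The matrix $\Lambda=\Pi+\Lambda_1$ satisfies
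$$\tfrac12\Pi\preceq\Lambda\preceq\tfrac32\Pi,\qquad\operatorname{tr}(\Lambda\Sigma(\Delta))=\operatorname{tr}(\Pi_0\Sigma(\Delta))\quad(\Delta\in\mathcal S).$$

By (5), $(\theta,\delta)$ is feasible. Let $(\theta',t)$ be feasible with an objective value at least as large, and put $Z=\Pi\Sigma(\theta'-\theta)\Pi$. Then $\operatorname{tr}(\Lambda Z)\ge2m(t-\delta)$. Feasibility and (5) give $Z':=(t+\delta)\Pi-Z\succeq0$. Hence
$$0\le\tfrac12\operatorname{tr}Z'\le\operatorname{tr}(\Lambda Z')\le\tfrac32m(t+\delta)-2m(t-\delta)=\tfrac m2(7\delta-t).$$
It follows that $t\le7\delta$ and
$$\tfrac\alpha2\|\theta'-\theta\|\le\|Z\|_F\le m(t+\delta)+\operatorname{tr}Z'\le8m\delta .$$
The set of such $(\theta',t)$ is thus compact, which also proves existence.

(ii) Apply Lemma 2 to $Y_k$, taking $s_k$ to be the noise-free response. The noise part now includes the noise-driven state, and stability gives $h<\infty$. We have $\bar\Sigma=\Sigma_{\rm true}(\theta)+\mathcal O\bar P\mathcal O^{\mathrm T}$ for some $\bar P\succeq0$, where $\mathcal O$ is the true observability matrix. Since $\Pi\mathcal O=0$, the first two bounds in (5) hold for $\hat S-\Sigma(\theta)$ with $\delta+\eta$ in place of $\delta$. Part (i) used only these two bounds. ∎

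Finally, we compare with a user who knows $\beta$ and solves (9). The next result shows that substituting $\hat\beta$ for $\beta$ can be free to first order.

**Theorem 4.** In the setting of Theorem 1(i), suppose that $\operatorname{rank}H_\beta$ is constant on $\mathcal U$. Let $\mathcal V\subseteq\mathcal U$ contain the true $\beta$ and have diameter $\varrho$. Let $\lambda\ge0$ be the smallest eigenvalue of $\nu^{-1}\sum_k\mathbf d_k\mathbf d_k^{\mathrm T}$. Whenever $a=\delta+1/N\le1$,
$$\|\theta_{\rm LS}(\hat\beta)-\theta_{\rm LS}(\beta)\|\le ca\left(a+\min\{\varrho,\sqrt{a/\lambda}\}\right),$$
with $c$ independent of $\mathcal V$. In particular, the difference is $o_P(N^{-1/2})$ if $\lambda\sqrt N\to\infty$, or if $\varrho\to0$ at any rate.

*Proof.* Write $\Pi=\Pi_\beta$, $\hat\Pi=\Pi_{\hat\beta}$, $\Xi=\hat\Pi-\Pi$ and $X=\hat S-\Sigma(\theta)$. By (5), (7) and (8), both $\|\Pi XW\|$ and $\|\hat\Pi XW\|$ are at most $ca$. For $s=\|W^{-1}\Xi\|$ we obtain
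$$s^2=\|\Xi(I+\Sigma(\theta)+X)\Xi\|\le c\|\Xi\|^2+cas,$$
so $s\le c(a+\|\Xi\|)$. Consequently,
$$\|\hat\Pi X\hat\Pi-\Pi X\Pi\|=\|\hat\Pi X\Xi+\Xi X\Pi\|\le ca(a+\|\Xi\|). \tag{12}$$

The error $\theta_{\rm LS}(\beta)-\theta$ is obtained by applying the pseudoinverse of $\Delta\mapsto\Pi\Sigma(\Delta)\Pi$ to $\Pi X\Pi$, and likewise for $\hat\beta$. By (4) with $\beta_1=\beta_2$, both maps have smallest singular value at least $\gamma$. Their pseudoinverses are therefore bounded and differ by at most $c\|\Xi\|$. Together with (12) and $\|\Pi X\Pi\|\le a$, this bounds the difference of the estimates by $ca(a+\|\Xi\|)$.

It remains to bound $\|\Xi\|$. Since the ranks are equal, $\|\Xi\|=\|\hat\Pi(J-\Pi)\|$. By compactness and constant rank, the nonzero singular values of $H_\beta$ are bounded below on $\mathcal U$. Hence
$$\|\Xi\|\le c\|\hat\Pi H_\beta\|=c\|\hat\Pi(H_\beta-H_{\hat\beta})\|\le c\varrho .$$
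Also, (12) gives $\|\hat\Pi X\hat\Pi\|\le ca$, so $\|\hat\Pi\mathbf ZP\|^2\le ca$ by (6). As $\mathbf ZP=\mathbf S+\mathbf EP$, we get $\sqrt\lambda\,\|\hat\Pi H_\beta\|\le\|\hat\Pi\mathbf S\|\le c\sqrt a$. Thus $\|\Xi\|\le c\sqrt{a/\lambda}$. ∎

## IV. Numerical Examples

All three examples have $D=0$ and can be checked by hand.

First, take the third example of [3], in which $C$ has full column rank, $R$ is known, $Q=1$, $G=[1\ \ 4]^{\mathrm T}$ and the nominal input matrix is $[1\ \ 0]^{\mathrm T}$. Let the true input matrix be $[1\ \ b]^{\mathrm T}$. After nominal decoupling, the input and process noise enter only through $bd_k+4w_k$. If $d$ has average power $P$, the least-squares estimate of $Q$ tends to $1+b^2P/16$. For $b=0.01$ and $P=10^6$, this limit is $7.25$. In contrast, the estimator of Theorem 2 has error $O_P(N^{-1/2})$ for every $b\ne4$, uniformly over all inputs, without being given $B$.

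Second, identifiability for each member of $\mathcal U$ does not imply identifiability on $\mathcal U$. Let $C=I_2$, let $Q$ be known and $R$ diagonal, and take
$$A=\begin{bmatrix}3&-2\\2&-1\end{bmatrix},\qquad B_1=\begin{bmatrix}2\\1\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\0\end{bmatrix}.$$
One can choose $K_{\beta_1}=[z+1,\ -2z]$ and $K_{\beta_2}=[2,\ -z-1]$. The functions $1$ and $|1+z|^2$ are linearly independent on the unit circle, so $R$ is identifiable when either input matrix is known to be the true one. However, $\Delta_R=\mathrm{diag}(-1,1)$ makes the three expressions in (3) equal to
$$0,\qquad4-|1+z|^2\ge0,\qquad|1+z|^2-4\le0 .$$
By Theorem 1, no estimator is uniformly consistent under Gaussian noise when $B$ is known only to be $B_1$ or $B_2$. This is an ambiguity of the errors-in-variables type studied in [10].

Third, the unknown input cannot be allowed to depend on the outputs. Let $A=\mathrm{diag}(1,0)$, $C=I_2$, $G=[1\ \ 0]^{\mathrm T}$, $B=[b\ \ 1]^{\mathrm T}$ and $R=\mathrm{diag}(r,1)$, with $Q$ and $r$ unknown. At $b=0$ we have $K_\beta\Phi_\Delta K_\beta^*=\Delta_Q/|z-1|^2+\Delta_r$, so Corollary 1 applies.

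For $0<\kappa<1$, take Gaussian noises with $(Q,r)=(\kappa^2,1-\kappa)$ and $x_0\sim\mathcal N(0,\mathrm{diag}(\kappa,0))$. The Kalman predictor of the first state then has gain $\kappa$ and innovation variance one. Fix $\kappa_1\ne\kappa_2$ and $\varepsilon>0$, and apply the feedback
$$\iota_k=y_k^{(1)}-\hat x_k,\qquad\hat x_{k+1}=\hat x_k+\kappa_1\iota_k,\qquad d_k=\frac{\kappa_1-\kappa_2}{\varepsilon}\,\iota_k,\qquad\hat x_0=0 .$$
Since $\varepsilon d_k+\kappa_2\iota_k=\kappa_1\iota_k$, the sequence $\hat x_k$ is the Kalman predictor both for $(b,\kappa)=(0,\kappa_1)$ and for $(b,\kappa)=(\varepsilon,\kappa_2)$. In both models $\iota$ is standard Gaussian white noise, independent of $v^{(2)}$, and $y$ is the same function of $(\iota,v^{(2)})$. The two models thus have the same output law, however small $\varepsilon$ is.

## V. Conclusions

For left-invertible systems whose unknown inputs are independent of the noises, exact decoupling is not necessary for identifying noise covariances. On any compact uncertainty set for $(B,D)$, condition (3) separates estimation at the rate $N^{-1/2}$ from the impossibility, under Gaussian noise, of uniformly consistent estimation. Identifiability at a nominal model extends to a neighborhood of it, and under the rank conditions of Theorem 2 no nominal model is needed.

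Two questions remain open. One is to find an efficient algorithm for large uncertainty sets. The other is to find the counterpart of (3) for unknown inputs generated by feedback, where the third example shows that the answer is different.
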